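# Exact Space Bounds for Bounded Model Checking with Regular Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular relations over infinite strings are the relations definable in monadic second-order logic (MSO) or, equivalently, by copyless nondeterministic streaming string transducers (ω-NSSTs). Dave, Dohmen, Krishna, and Trivedi showed that type checking one such transducer is in PSPACE and deduced that bounded model checking is decidable. We determine the complexity of both problems at every depth, for properties given by Büchi automata. The governing parameter is the *width* $c=2m-1$ of a copyless transducer with $m$ variables. A composition needs at most the product of the widths of its factors, and this is optimal. Bounded model checking is PSPACE-complete at each fixed depth $k\ge1$, EXPSPACE-complete for unary $k$, and 2EXPSPACE-complete for binary $k$. Type checking a $k$-fold composition, which includes a domain test, has the same complexity for deterministic transducers and is one exponential harder for nondeterministic ones when $k\ge2$. For each odd $c\ge3$, the languages of error traces of systems of width $c$ are exactly the languages of nonempty strings in $\mathrm{NSPACE}(c^k)$, where $k$ is the length of the trace. If copying is allowed, bounded model checking at fixed depth $k$ is $(k-1)$-EXPSPACE-complete.

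## 1 Introduction

In regular model checking [7], the configurations of a system are strings, sets of configurations are given by automata, and one step of the system is given by a transducer. The classical setting uses rational relations, which can neither duplicate nor reverse an unbounded part of a configuration. Regular relations can do both. They are specified in MSO [11] and computed by streaming string transducers, which assemble their output in finitely many string variables [1, 2, 4].

Dave, Dohmen, Krishna, and Trivedi [14] brought regular relations over infinite strings into regular model checking. They proved that ω-NSSTs capture these relations and that type checking an ω-NSST is in PSPACE. Closure under composition then makes bounded model checking decidable. They give no lower bound for type checking and no complexity bound for more than one step. This paper supplies matching bounds for every number of steps.

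**Composing Transducers.** Over finite strings, Alur, Dohmen, and Trivedi [3] give a direct composition of streaming transducers, in which the number of variables depends on the number of states of the second machine. For deterministic machines, Filiot et al. [16] obtain exponentially many states and polynomially many variables by way of reversible two-way transducers [12]. Dartois et al. [13] extend the polynomial composition of reversible transducers to infinite strings. One can extract from it an exponential space bound for iterating a deterministic machine, with a base that depends on the number of states.

Related bounds are known for constraints over finite strings. Straight-line programs with concatenation and one-way transducers have an EXPSPACE-complete feasibility problem [18], also in the presence of reversal [10]. With nondeterministic two-way transducers the problem is non-elementary [10]. These results do not determine the cost of iterating a nondeterministic regular relation over infinite strings.

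**Traces of Infinite Systems.** Morvan and Stirling [19] proved that the path languages of graphs defined by rational relations on finite strings are the context-sensitive languages, that is, nondeterministic linear space. Carayol and Meyer [9] show how sequential transducers achieve this by checking one column of a tiling per step. Regular relations can check exponentially many columns in the same number of steps.

*Example 1.* A transducer with two variables can deal each $\#$-terminated block of its input into three piles. The first pile goes directly to the output, the second is prepended to a variable, and the third is appended to that variable:
$$a_0a_1\cdots a_8\,\#\ \mapsto\ a_0a_3a_6\,\#\,a_7a_4a_1\,\#\,a_2a_5a_8\,\#.$$
After $k$ rounds, neighbouring symbols in a block were originally $3^k$ positions apart. A fixed automaton reading the result can therefore compare consecutive rows of a table with $3^k$ columns.

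With $m$ variables one can deal $2m-1$ piles. Our upper bound shows that no copyless transducer with $m$ variables gives a larger base, however many states it has.

**Contributions and Outline.** Section 2 defines width. Section 3 refines the equivalence theorem of [14] by matching width with the number of variables, and gives the optimal number of variables for a composition. Section 4 extends the type checking theorem of [14] from one transducer to any sequence of copyless transducers. Section 5 proves the matching lower bounds and characterizes error traces. The appendices contain the lower bound for the domain test and the analysis of transducers that copy.

## 2 Regular Relations and Their Width

Positions of strings are numbered from $0$. For a relation $R$, we write $R(L)$ for the image of $L$, and $R^{-1}(L)$ for the set of strings with at least one image in $L$. In $R_2\circ R_1$ the relation $R_1$ is applied first.

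All ω-regular languages are given by nondeterministic Büchi automata (NBAs). The deterministic Muller automata used in [14], with their accepting sets listed explicitly, translate into NBAs in polynomial time. A transition of an NBA is *good* if it enters an accepting state.

Besides Savitch's theorem, we use three standard results.

- An ω-language is MSO-definable if and only if an NBA accepts it [8].
- The complement of an NBA is accepted by an NBA whose states have polynomially many bits, and whose initial states, accepting states and transitions are recognizable in polynomial space [17]. In particular, inclusion of NBAs is in PSPACE.
- For each integer $b\ge2$, some language is accepted in nondeterministic space $O(b^k)$ on inputs of length $k$, but by no nondeterministic machine in space $o(b^k)$ [20].

### 2.1 MSO Definable Relations

A *nondeterministic MSO transducer* (ω-NMSOT) has a finite set $N$ of copies, a domain formula, node formulae $\phi^p_b(x)$, and edge formulae $\psi^{p,q}(x,y)$, for $p,q\in N$ and output letters $b$. All formulae may use a common tuple of set parameters.

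Given an input and a parameter valuation satisfying the domain formula, the node and edge formulae define a labelled graph on a subset of $N\times\mathbb N$. If this is the successor graph of an ω-string, that string is an output. The *origin* $o(t)$ of an output position $t$ is the input position of which it is a copy. We put $o(-1)=-1$.

**Definition 1.** An output position $t\ge0$ *crosses* $i\ge0$ if exactly one of $o(t-1)$ and $o(t)$ is less than $i$. The *width* of an ω-NMSOT is the supremum, over all inputs, valuations and $i$, of the number of positions crossing $i$.

The width is always finite. Fix $p,q$ and an NBA for $\psi^{p,q}$, and choose an accepting run for each edge from copy $p$ to copy $q$. Suppose two such edges cross $i$ in the same direction and their runs agree after $i$ letters. Splicing the runs gives a node with two successors or two predecessors, which is impossible. So the number of states bounds the number of these edges.

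### 2.2 Nondeterministic Streaming String Transducers

**Definition 2.** An *ω-NSST* is a tuple $T=(A,B,S,I,F,\Delta,f,X)$, where

- $A$ and $B$ are the input and output alphabets,
- $S$ is a finite set of states, with initial states $I$ and accepting states $F$,
- $X$ is a finite set of variables containing the output variable $f$, and
- $\Delta$ is a finite set of transitions $(s,a,u,s')$, whose update $u:X\to(X\cup B)^*$ is such that $u(f)$ begins with $f$.

It is *copyless* if, in each update, every variable occurs at most once in all right-hand sides together. A copyless ω-NSST with $m$ variables, counting $f$, has *width* $2m-1$.

Along a run with updates $u_0,u_1,\ldots$, we set $\mathsf{val}_0(x)=\varepsilon$ and $\mathsf{val}_{i+1}=\mathsf{val}_i\circ u_i$. The run is *successful* if it starts in $I$, visits $F$ infinitely often, and the strings $\mathsf{val}_i(f)$ have unbounded length. Their limit is then its output. We also write $T$ for the resulting relation.

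The transducer is *functional* if each input has at most one output. It is *deterministic* if it has one initial state and at most one transition for each state and letter. When we describe an update, variables not mentioned keep their values.

## 3 Equivalence of Width and Number of Variables

Bojańczyk, Daviaud, Guillon, and Penelle [6] related the number of variables of a streaming transducer on finite strings to a crossing number of its origin graphs. We adapt that idea to infinite strings. Since width is finite, the resulting theorem contains the equivalence of ω-NMSOTs and copyless ω-NSSTs from [14].

**Theorem 1.** *Let $m\ge1$. A relation is definable by an ω-NMSOT of width at most $2m-1$ if and only if it is definable by a copyless ω-NSST with $m$ variables.*

*Proof.* Let $T$ be copyless with $m$ variables. Use one parameter per transition to encode a run. The nodes with origin $i$ are the letter occurrences in $u_i$ that eventually flow into $f$. At each time an occurrence lies in at most one variable, and a finite automaton can follow it. Hence these nodes are MSO-definable, and so is success of the run.

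For two nodes, take the first update $u_j$ after which they lie in the same variable $x$. Each is represented in $u_j(x)$ either by itself or by the variable holding it. The two representatives are distinct, and their order is the output order. So the output order and its successor relation are definable.

The output positions with origin less than $i$ consist of the prefix $\mathsf{val}_i(f)$ and at most $m-1$ further intervals, one for each other variable that later flows into $f$. Thus at most $1+2(m-1)$ positions cross $i$.

Conversely, take an ω-NMSOT of width at most $2m-1$, together with an input $w$ and a valuation that produce an output. The set $P_i=\{t\ge-1:o(t)<i\}$ is finite and contains $-1$. If it has $r$ maximal intervals, then exactly $2r-1$ positions cross $i$. Hence $r\le m$.

At time $i$, let the variables $x_1=f,x_2,\ldots,x_m$ hold the labels of these intervals in order. Position $-1$ has the empty label, and unused variables are empty. Each maximal interval of $P_{i+1}$ is a concatenation of maximal intervals of $P_i$ and nodes with origin $i$. This determines a copyless update $u_i$ with at most $|N|$ letters, in which $u_i(f)$ begins with $f$. There are finitely many such updates, and the values of $f$ converge to the output.

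The output order is the transitive closure of the edge relation, so it is MSO-definable. Therefore MSO can express that the graph is an ω-string and, for each update $u$, that $u_i=u$. It follows that an NBA accepts exactly those sequences $(w(0),u_0)(w(1),u_1)\cdots$ that arise from some valuation. Reading its letters as pairs of an input symbol and an update gives the required ω-NSST. ∎

**Theorem 2.** *The composition of copyless ω-NSSTs of widths $c_1$ and $c_2$ is definable by a copyless ω-NSST of width $c_1c_2$. Equivalently, if the factors have $m_1$ and $m_2$ variables, then $2m_1m_2-m_1-m_2+1$ variables suffice. For all $m_1,m_2\ge1$ there are deterministic factors for which fewer do not suffice.*

*Proof.* Translate both factors by Theorem 1. Compose the two ω-NMSOTs by the usual substitution of formulae [11], requiring in the domain formula that the intermediate graph be an ω-string. This construction is syntactic and applies to infinite strings. Its origin map is $o_1\circ o_2$, where $o_1$ and $o_2$ are the origin maps of the first and second factor.

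Suppose $t$ crosses $i$ under $o_1\circ o_2$. Then exactly one of $o_2(t-1)$ and $o_2(t)$ belongs to $P=\{j\ge-1:o_1(j)<i\}$. Between these two numbers there are consecutive integers $j-1,j$ of which exactly one is in $P$. So $j$ crosses $i$ under $o_1$, and $t$ crosses $j$ under $o_2$. There are at most $c_1$ choices of $j$, and at most $c_2$ choices of $t$ for each. Theorem 1 now gives the upper bound. Optimality is proved in Section 5.1. ∎

## 4 Type Checking for Compositions

Let $R$ be a relation and let $L_1,L_2$ be ω-regular. *Image inclusion* asks whether $R(L_1)\subseteq L_2$. As in [14], *type checking* asks whether both $L_1\subseteq\mathsf{dom}(R)$ and $R(L_1)\subseteq L_2$ hold.

**Theorem 3.** *Let $R=T_k\circ\cdots\circ T_1$, where $T_i$ is a copyless ω-NSST of width $c_i$. Let $W=c_1\cdots c_k$, and let $n$ be the total size of $T_1,\ldots,T_k$ and of NBAs for $L_1,L_2$.*

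1. *Each of $R(L_1)\cap L_2\ne\emptyset$ and $R(L_1)\not\subseteq L_2$ can be recognized in nondeterministic space $W\cdot\mathrm{poly}(n)$.*
2. *If $T_1,\ldots,T_{k-1}$ are functional, failure of type checking can be recognized in the same space.*
3. *In general, type checking is decidable in space $2^{W\cdot\mathrm{poly}(n)}$.*
4. *If $L_2$ is fixed and the $T_i$ come from a fixed finite set of transducers of width at most $c$, where $c\ge3$, then $R(L_1)\cap L_2\ne\emptyset$ can be recognized in nondeterministic space $O(c^k+\log n)$.*

The proof computes pre-images one transducer at a time. The construction in [14] records the effect of each variable on every state of the output automaton, which costs an exponential at each application. In a copyless run, however, the content of a variable reaches the output at most once. It therefore suffices to guess one pair of states for it, as in the classical triple construction for grammars [5]. A token handles the Büchi condition.

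**Lemma 1.** *Let $T$ be a copyless ω-NSST with state set $S$ and $m$ variables. Let $\mathcal B$ be an NBA with state set $Q$, in which some state $\top$ loops on every letter. Then $T^{-1}(L(\mathcal B))$ is accepted by an NBA with $2(m+1)|S|\,|Q|^{2m-1}$ states.*

*Proof.* A state of the new automaton consists of

- a state $s\in S$,
- a state $q_f\in Q$ and a pair $(p_x,q_x)\in Q^2$ for each $x\ne f$, and
- a token $\tau\in X\cup\{\bot\}$.

It is initial if $s\in I$, $q_f$ is initial, $p_x=q_x$ for all $x\ne f$, and $\tau=\bot$.

For an update $u$, let $u^-$ be obtained by deleting the leading $f$ of $u(f)$. By copylessness, $f$ occurs in no $u^-(x)$. There is a transition on $a$ to a state with primed components if $T$ has a transition $(s,a,u,s')$ and each variable $x$ has a *walk* $r_0,\ldots,r_l\in Q$, with $l=|u^-(x)|$, subject to four conditions.

1. The walk ends in $q'_x$. It starts in $p'_x$ if $x\ne f$, and in $q_f$ if $x=f$.
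2. If the $j$-th symbol of $u^-(x)$, for $1\le j\le l$, is a letter $b$, then $(r_{j-1},b,r_j)$ is a transition of $\mathcal B$.
3. If that symbol is a variable $y$, then $(r_{j-1},r_j)=(p_y,q_y)$.
4. If $\tau'=x$, then the walk reads some letter by a good transition, or $\tau$ occurs in $u^-(x)$.

A run accepts if $s\in F$ infinitely often and $\tau=f$ infinitely often. One extra bit turns this into a Büchi condition and gives the stated size.

Consider an accepting run. By induction on time, for $x\ne f$ the string $\mathsf{val}_i(x)$ labels a path from $p_x$ to $q_x$, which contains a good transition if $\tau=x$. Hence the string appended to $f$ in a step labels a path from $q_f$ to $q'_f$, which contains a good transition if $\tau'=f$. These paths concatenate to a run of $\mathcal B$ with infinitely many good transitions. So the run of $T$ is successful and its output is in $L(\mathcal B)$.

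Conversely, take a successful run of $T$ with output $v$, and an accepting run $\rho$ of $\mathcal B$ on $v$. Call $x$ *live* at time $i$ if it occurs in $u_i\circ\cdots\circ u_j(f)$ for some $j\ge i$. By copylessness the occurrence is unique. Since $f$ is only appended to, it locates $\mathsf{val}_i(x)$ at a definite place in $v$, even when that string is empty.

For live $x\ne f$, let $p_x,q_x$ be the states of $\rho$ at the two ends of this factor. Let $q_f$ be the state of $\rho$ after $\mathsf{val}_i(f)$. For all other variables, put $p_x=q_x=\top$.

If $x$ is live at time $i+1$, every variable in $u_i(x)$ is live at time $i$, and $\rho$ supplies the walk. If $x$ is not live at time $i+1$, copylessness implies that no variable in $u_i(x)$ is live at time $i$, and the walk stays in $\top$.

Finally, $\rho$ has infinitely many good transitions, and each update creates finitely many letters. So after any given time, some letter is created that $\rho$ reads by a good transition. Keep the token at $\bot$ until such a letter is created, let it follow that letter into $f$, and repeat. The resulting run accepts. ∎

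*Proof of Theorem 3.* Let $\mathcal B_k$ be an NBA for $L_2$ or for its complement, as required. Obtain $\mathcal B_{i-1}$ by adding an isolated state $\top$ to $\mathcal B_i$ and applying Lemma 1 with $T_i$. Then $\mathcal B_0$ accepts $R^{-1}(L(\mathcal B_k))$. The states of $\mathcal B_i$ can be written with $\ell_i$ bits, where $\ell_k\le\mathrm{poly}(n)$ and
$$\ell_{i-1}=c_i(\ell_i+1)+\Theta(\log|T_i|).\tag{1}$$
Bit strings that encode nothing are treated as isolated states.

We do not construct these automata. Instead, we verify their initial states, accepting states and transitions by recursive nondeterministic procedures. To verify a transition of $\mathcal B_{i-1}$, guess a transition of $T_i$ and then guess the walks one step at a time. This takes $O(\ell_{i-1})$ bits, plus one call at a time to a procedure for $\mathcal B_i$. Only positive answers to these calls are needed. Initial states need one recursive call, and accepting states need none.

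Now guess an accepting lasso in the product of $\mathcal B_0$ with the NBA for $L_1$. Apart from the tests for $\mathcal B_k$, which use polynomial space, this takes space $O(\log n+\sum_i\ell_i)$. By (1), every $\ell_i$ is at most $W(\ell_k+O(k\log n))$, which proves item 1. Under the assumptions of item 4, the automaton $\mathcal B_k$ is fixed and $\ell_{i-1}\le c\ell_i+O(1)$. Then $\ell_i=O(c^{k-i})$ and the sum is $O(c^k)$, which proves item 4.

For item 2, apply Lemma 1 to the one-state NBA accepting all strings. This gives, in polynomial time, an NBA for each $\mathsf{dom}(T_i)$. By functionality, $L_1\subseteq\mathsf{dom}(R)$ holds if and only if
$$(T_{i-1}\circ\cdots\circ T_1)(L_1)\subseteq\mathsf{dom}(T_i)\quad\text{for all } 1\le i\le k,$$
where the empty composition is the identity. Item 1 covers these inclusions.

For item 3, take $\mathcal B_k$ to accept all strings and write down $\mathcal B_0$. It accepts $\mathsf{dom}(R)$ and has size $2^{W\cdot\mathrm{poly}(n)}$. Test $L_1\subseteq L(\mathcal B_0)$ in space polynomial in this size, and test image inclusion by item 1. ∎

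## 5 Complexity of Bounded Model Checking

Given a transducer $T$, ω-regular languages $\mathrm{Init}$ and $\mathrm{Bad}$, and a depth $k\ge1$, *bounded model checking* asks whether $T^j(\mathrm{Init})\cap\mathrm{Bad}=\emptyset$ for all $j\le k$. An instance is *unsafe* if the answer is no.

**Theorem 4.** *For copyless ω-NSSTs $T$, the following problems are complete for the classes shown, under polynomial-time reductions.*

| Problem | $k$ fixed | $k$ unary | $k$ binary |
|---|---|---|---|
| Bounded model checking; image inclusion for $T^k$ | PSPACE | EXPSPACE | 2EXPSPACE |
| Type checking $T^k$, $T$ deterministic | PSPACE | EXPSPACE | 2EXPSPACE |
| Type checking $T^k$, $T$ nondeterministic | PSPACE if $k=1$, EXPSPACE if $k\ge2$ | 2EXPSPACE | 3EXPSPACE |

*Hardness in the first row holds for deterministic $T$. Each hardness result in the last two columns holds for a fixed $T$ with two variables.*

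The dependence on $k$ can be determined up to a constant factor.

**Theorem 5.** *Let $c\ge3$ be odd. For every fixed copyless $T$ of width $c$ and every fixed $\mathrm{Bad}$, the unsafe instances $(\mathrm{Init},k)$ of size $n$ are recognizable in nondeterministic space $O(c^k+\log n)$. For some deterministic $T$ of width $c$ and some $\mathrm{Bad}$, they are not recognizable in nondeterministic space $g(k)+\mathrm{poly}(n)$ for any $g(k)=o(c^k)$.*

A *system of width $c$* consists of a finite set $\Sigma$ of actions, copyless ω-NSSTs $(T_\sigma)_{\sigma\in\Sigma}$ of width at most $c$ over a common alphabet, and ω-regular languages $\mathrm{Init}$ and $\mathrm{Bad}$. Its *error traces* are the nonempty strings $\sigma_1\cdots\sigma_k$ such that $(T_{\sigma_k}\circ\cdots\circ T_{\sigma_1})(\mathrm{Init})$ meets $\mathrm{Bad}$. The next theorem is the counterpart for regular relations of the theorem of Morvan and Stirling [19].

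**Theorem 6.** *Let $c\ge3$ be odd. A language $L\subseteq\Sigma^+$ is the set of error traces of a system of width $c$ if and only if $L\in\mathrm{NSPACE}(c^k)$, where $k$ is the input length. Deterministic transducers suffice.*

By the space hierarchy theorem, each additional variable therefore allows new languages of error traces. In general, no change in the encoding of configurations can make up for a missing variable.

The proofs use two lemmas. Lemma 2 shows that iterating the transducer of Example 1 compares distant positions. Lemma 3 shows that such comparisons suffice to check a computation.

### 5.1 Dealing Dominoes

Let $\Gamma$ be a finite alphabet containing $0$, $1$ and a separator $\square$. The elements of $D=\Gamma\times\Gamma$ are *dominoes*, and $\flat=(\square,\square)$. For strings $\alpha,\beta\in\Gamma^*$ of equal length, $\langle\alpha,\beta\rangle$ is the string over $D$ with top track $\alpha$ and bottom track $\beta$. We read both tracks as $\square$ at all integer positions outside the string.

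For $d\ge1$, the string $\langle\alpha,\beta\rangle$ is *$d$-matched* if $\beta_i=\alpha_{i+d}$ for all $i\in\mathbb Z$. Equivalently, $\alpha\square^d=\square^d\beta$. Let $G_d$ be the set of ω-strings $w_1\#w_2\#\cdots$, with infinitely many $\#$, in which every block $w_j\in D^*$ is $d$-matched. An NBA with $O(|\Gamma|^d)$ states accepts $G_d$ by storing the last $d$ bottom symbols.

The *piles of $w$ modulo $e$* are the strings $w(r)\,w(r+e)\,w(r+2e)\cdots$ for $0\le r<e$. The *mirror* $\overline w$ is obtained by reversing $w$ and exchanging its tracks. We use three facts.

- **(M1)** A string is $ed$-matched if and only if all its piles modulo $e$ are $d$-matched. To see this, group the equations $\beta_i=\alpha_{i+ed}$ by the residue of $i$.
- **(M2)** A string is $d$-matched if and only if its mirror is, since both conditions consist of the same equations.
- **(M3)** Adding or removing $\flat$ at either end does not affect being $d$-matched.

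**Lemma 2.** *For $m\ge1$ and $c=2m-1$ there is a total deterministic copyless transducer $Z_m$ over $D\cup\{\#\}$, with $m$ variables, such that $Z_m^{-1}(G_d)=G_{cd}$ for all $d\ge1$. For fixed $\Gamma$ it can be built in time polynomial in $m$.*

*Proof.* The variables are $f,x_1,\ldots,x_{m-1}$, and the states $0,\ldots,c-1$ are all accepting. On a domino $a$, state $r$ moves to $r+1\bmod c$ and performs
$$f:=fa\ \text{ if } r=0,\qquad x_j:=\overline a\,x_j\ \text{ if } r=2j-1,\qquad x_j:=x_j\,a\ \text{ if } r=2j>0.$$
On $\#$, every state moves to $0$, sets $f:=f\,\#\,x_1\#\cdots x_{m-1}\#$, and resets every $x_j$ to $\#$. An extra initial state behaves like state $0$, with $\#$ substituted for each $x_j$ on the right-hand sides.

Each block is thus replaced by $c$ blocks, namely its piles modulo $c$ with the odd ones mirrored. An input with finitely many $\#$ has an infinite output with finitely many $\#$. The claim follows from (M1) and (M2). ∎

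*Proof of optimality in Theorem 2.* For $v,v'\in\{0,1\}^d$, the string $\langle\square^d,v\rangle\langle v',\square^d\rangle\#^\omega$ is in $G_d$ if and only if $v=v'$. Accepting runs for different $v$ must therefore be in different states after $d$ letters. So every NBA for $G_d$ has at least $2^d$ states.

Let $C=c_1c_2$, and suppose that $Z_{m_2}\circ Z_{m_1}$ were definable with width $e<C$. Taking the pre-image of $G_1$ under this relation $k$ times gives $G_{C^k}$. By (1), that language would have an NBA with $2^{O(ke^k)}$ states. This is less than $2^{C^k}$ for large $k$, a contradiction. ∎

### 5.2 Encoding Computations

A *table* is a string of the form
$$\langle\square^{|v'_0|+1},v'_0\square\rangle\ \langle v_1\square,v'_1\square\rangle\cdots\langle v_{t-1}\square,v'_{t-1}\square\rangle\ \langle v_t\square,\square^{|v_t|+1}\rangle,$$
where $t\ge1$, all $v_j$ and $v'_j$ are nonempty and $\square$-free, and $|v_j|=|v'_j|$ for $0<j<t$. The $t+1$ displayed factors are its *rows*.

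**Lemma 3.** *A table is $d$-matched if and only if $|v'_0|=d-1$ and $v_{j+1}=v'_j$ for all $0\le j<t$. A concatenation of tables is $d$-matched if and only if each of them is.*

*Proof.* Suppose a concatenation of one or more tables is $d$-matched. Shifting by $d$ maps the maximal $\square$-free factors of the bottom track, in order, onto those of the top track. Each table has equally many such factors on its two tracks. So within each table, $v'_j$ is mapped onto $v_{j+1}$. The distance from the start of $v'_0$ to the start of $v_1$ is $|v'_0|+1$, and this must equal $d$.

Conversely, the stated conditions make every row have length $d$ and give $\alpha\square^d=\square^d\beta$. This equation is preserved by concatenation. ∎

Let $M$ be a nondeterministic Turing machine with one semi-infinite tape. Include its states and tape symbols in $\Gamma$, keeping $\square$ distinct from all of them. A configuration is written as the tape content, padded with blanks, with the state inserted before the scanned cell.

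For a nonempty input $x$, let $K_x$ be the set of tables in which

- $v'_0$ is $q_0x$ followed by any number of blanks, where $q_0$ is the initial state,
- $v'_j$ is a successor configuration of $v_j$ for $0<j<t$, and
- $v_t$ is an accepting configuration.

Each condition concerns a single row and is regular. Hence $K_x=w_xK$, where $w_x=\langle\square^{|x|+1},q_0x\rangle$ and $K$ is a regular language depending only on $M$. In particular, $K_x\#^\omega$ has an automaton with $O(|x|)$ states. Lemma 3 gives
$$K_x\text{ contains a $d$-matched string}\iff d\ge|x|+2\text{ and $M$ accepts $x$ within $d-2$ cells.}\tag{2}$$

*Proof of Theorem 4.* For the upper bounds, apply Theorem 3 and Savitch's theorem to the list of $k$ copies of $T$. For bounded model checking, do so for every $j\le k$. The product $W$ is at most polynomial, exponential, or doubly exponential in the three columns respectively.

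For hardness in the first two rows, let $M$ accept a complete language of the relevant class within $s\ge|x|$ cells. Take $T=Z_m$, $\mathrm{Init}=K_x\#^\omega$ and $\mathrm{Bad}=G_1$. By Lemma 2, $T^j(\mathrm{Init})$ meets $\mathrm{Bad}$ if and only if $K_x$ contains a $c^j$-matched string.

If $c^k\ge s+2$, then by (2) three statements are equivalent: $M$ accepts $x$; $\mathrm{Bad}$ is reached at some depth $j\le k$; and $\mathrm{Bad}$ is reached at depth $k$. With $p$ a suitable polynomial in $|x|$, we choose the parameters as follows.

- For fixed $k$ and $s=p$, take $m=p+2$.
- For $s=2^p$, take $m=2$ and $k=p+1$ in unary.
- For $s=2^{2^p}$, take $m=2$ and $k=2^p+1$ in binary.

For image inclusion and type checking, take $L_1=\mathrm{Init}$ and let $L_2$ be the complement of the fixed language $G_1$. The domain test holds because $Z_m$ is total. All the classes are closed under complement, so this proves the first two rows and the case $k=1$ of the third. The rest of the third row is proved in Appendix A. ∎

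*Proof of Theorem 5.* For the upper bound, guess $j\le k$ and use item 4 of Theorem 3.

For the lower bound, take a language that is accepted by a machine $M$ within $2^{|x|}$ cells, but not in nondeterministic space $o(2^{|x|})$. Use the reduction above with $m=(c+1)/2$ and the least $k$ such that $c^k\ge2^{|x|}+2$. The instance has size polynomial in $|x|$, and $c^k=O(2^{|x|})$. An algorithm using space $g(k)+\mathrm{poly}(n)$ would thus accept the language in space $o(2^{|x|})$. ∎

*Proof of Theorem 6.* Error traces are recognizable in nondeterministic space $O(c^k)$ by item 4 of Theorem 3.

Conversely, let $L\in\mathrm{NSPACE}(c^k)$ and $m=(c+1)/2\ge2$. By tape compression, there are a one-tape machine $M$ for $L$ and a number $k_0$ such that $M$ uses at most $c^{k-1}-2\ge k$ cells on inputs of length $k\ge k_0$. Take new symbols $\triangleright$ and $\diamond$. For $y\in\Sigma^*$ and $z\in(D\cup\{\#\})^\omega$, define $T_\sigma$ by
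$$\triangleright\,\sigma y\diamond z\ \mapsto\ y\diamond w_{\sigma y}\,z,\qquad\qquad \sigma y\diamond z\ \mapsto\ y\diamond Z_m(z),$$
and leave it undefined elsewhere. For the first rule, the transducer writes $y$ to $f$ while building $w_{\sigma y}$ in a second variable, which it empties into $f$ on reading $\diamond$. So $T_\sigma$ is deterministic and copyless with $m$ variables. Put
$$\mathrm{Init}=\triangleright\,\Sigma^+\diamond K\#^\omega\ \cup\ \{x\diamond\#^\omega:x\in L,\ |x|<k_0\},\qquad \mathrm{Bad}=\diamond\,G_1.$$

Each action removes the same letter from the front of the header, that is, the string over $\Sigma$ before $\diamond$. No action applies once the header is empty. Hence a configuration with header $x$ can reach $\mathrm{Bad}$ only along the trace $x$.

From $\triangleright\,x\diamond z$, this trace leads to $\diamond\,Z_m^{|x|-1}(w_xz)$. By Lemma 2 and (2), the first part of $\mathrm{Init}$ contributes only strings of $L$, and contributes all those of length at least $k_0$. The second part contributes the remaining strings of $L$, because $Z_m(\#^\omega)=\#^\omega\in G_1$. ∎

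Copylessness is essential to the upper bounds. The following theorem is proved in Appendix B, with $0$-EXPSPACE meaning PSPACE.

**Theorem 7.** *For ω-NSSTs that need not be copyless, bounded model checking at each fixed depth $k\ge1$ is $(k-1)$-EXPSPACE-complete. In particular, it is non-elementary when $k$ is part of the input.*

## 6 Conclusion

For copyless ω-NSSTs, the width $2m-1$ determines the worst-case number of variables in a composition. For $m\ge2$ it also determines the space needed to explore $k$ steps and the class of languages of error traces. The upper bounds for image inclusion apply directly to checking the $k$-inductive invariants proposed in [14].

All our lower bounds concern the worst case. The powers of a particular relation may have much smaller width than Theorem 2 guarantees. It would be useful to identify classes of systems for which the width of $T^k$ grows only polynomially in $k$.

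## A Hardness of the Domain Test

We prove the third row of Theorem 4 for $k\ge2$. Following Stockmeyer's yardstick method [21], we use a counter to measure an exponentially longer distance.

Let $Y$ be the regular set of tables in which $v'_0\in0^+$, $v_t\in1^+$, and $v'_j$ is the binary successor of $v_j$, without overflow, for $0<j<t$. By Lemma 3, for each $d\ge2$ the set $Y$ contains exactly one $d$-matched string. It lists all values of a counter with $d-1$ bits, and its length is
$$E(d)=d\,(2^{d-1}+1)\ \ge\ 2^d+2.$$

We first construct a transducer $J$, with $f$ as its only variable, such that for all $w\in D^*$,
$$J(w\#^\omega)=\{y\#^\omega: y\in Y\text{ and } w\text{ is not } |y|\text{-matched}\}.$$
A string $w=\langle\alpha,\beta\rangle$ of length $l$ fails to be $e$-matched exactly when one of the following holds, with $i,j$ ranging over positions of $w$:

- (a) $\beta_i\ne\alpha_j$ and $j-i=e$;
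- (b) $\alpha_j\ne\square$ and $j+1\le e$;
- (c) $\beta_i\ne\square$ and $l-i\le e$.

The transducer guesses a case and the corresponding interval $[i,j-1]$, $[0,j]$ or $[i,l-1]$. It checks the condition on letters in its states, and writes an arbitrary domino for each position of the interval. In cases (b) and (c) it may write finitely many further dominoes while reading $\#$. It checks that the string written belongs to $Y$, and then enters its only accepting state, where it writes $\#$ forever.

Since $J$ writes at most one symbol per step, a product construction gives a copyless transducer $V$ for $Z_m\circ J$, with $m$ variables and size polynomial in $m$.

Let $m\ge2$, and let $b$ range over binary numerals written with the least significant bit first. Define $T$ by
$$\begin{aligned}
\triangleright\,b\diamond z&\ \mapsto\ b\diamond V(z),\\
b\diamond z&\ \mapsto\ (b-1)\diamond Z_m(z)&&\text{if } b>0,\\
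b\diamond z&\ \mapsto\ b\diamond z&&\text{if } b=0\text{ and } z\in G_1.
\end{aligned}$$
The numeral is rewritten directly into $f$, so $T$ is copyless with $m$ variables. It depends only on $m$ and $\Gamma$.

Let $b$ denote $k-2$ and put $d=c^{k-1}$, where $c=2m-1$. After $k-1$ steps from $\triangleright\,b\diamond w\#^\omega$, the numeral is zero and the rest of the configuration ranges over $Z_m^{k-1}(J(w\#^\omega))$. By Lemma 2, a $k$-th step is possible if and only if $J(w\#^\omega)$ meets $G_d$. This happens exactly when $w$ is not $E(d)$-matched.

Take $L_1=\triangleright\,b\diamond K_x\#^\omega$, and let $L_2$ contain all strings. Then $T^k$ passes type checking if and only if $K_x$ has no $E(d)$-matched string. If $M$ uses $s$ cells, where $|x|\le s\le2^d$, then by (2) this holds if and only if $M$ does not accept $x$. With $p\ge1$ a suitable polynomial in $|x|$, the three lower bounds follow from these choices.

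- For fixed $k\ge2$ and $s=2^p$, take $m=p+1$.
- For $s=2^{2^p}$, take $m=2$ and $k=p+1$ in unary.
- For $s=2^{2^{2^p}}$, take $m=2$ and $k=2^p+1$ in binary. ∎

## B Bounded Model Checking with Copying

We prove Theorem 7. Similar towers of exponentials arise for iterated stack automata [15] and for string constraints with nondeterministic two-way transducers [10].

**Upper bound.** We use summaries of variables, as in [14]. Let $\mathcal B$ be an NBA with $N$ states. The *profile* of a finite string is the set of triples $(p,g,q)$ such that the string labels a path from $p$ to $q$, where the bit $g$ says whether that path has a good transition. The profile of a concatenation is determined by the profiles of its factors.

An automaton for $T^{-1}(L(\mathcal B))$ stores the state of $T$, the profile of each variable, and a state $q$ of $\mathcal B$, which starts as an initial state. At each step it chooses a triple $(q,g,q')$ in the profile of the string appended to $f$, and moves to $q'$. It accepts if $T$ visits $F$ infinitely often and $g=1$ infinitely often. The length of its states and the space needed to test its transitions are polynomial in $N$ and $|T|$.

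For each depth $j\le k$, construct all but the last pre-image explicitly, and search the last one on the fly for a string in $\mathrm{Init}$. This takes at most $(k-1)$-fold exponential space.

**Lower bound.** We use $Y$ and $E$ from Appendix A. Let $P$ map $w\#^\omega$, for $w\in D^*$, to all strings
$$w'\,\#\,\flat w'\,\#\,\flat^2w'\,\#\cdots\flat^{t-1}w'\,\#\diamond\flat^t\,\#^\omega\qquad(t\ge1,\ w'\in w\flat^*).$$
An ω-NSST for $P$ reads $w$ into a variable $x_1$ and does the remaining work while reading $\#^\omega$. It pads $x_1$, and then performs the copying update
$$f:=fx_1\#,\qquad x_1:=\flat x_1,\qquad x_2:=x_2\flat$$
some number $t\ge1$ of times. Finally it appends $\diamond\,x_2$ to $f$ and enters its only accepting state, where it writes $\#$ forever.

A second transducer $H$, with only the variable $f$, reads such strings. In each block before $\diamond$, it guesses a factorization $s_1\cdots s_hs$ with nonempty $s_i$ and $s\in\flat^*$. It checks that the first dominoes of $s_1,\ldots,s_h$ form a $1$-matched string. For each $s_i$, and also for the final factor $\flat^t$, it writes an arbitrary string of $Y$ of the same length. These strings are written without separators and are followed by $\#^\omega$.

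We claim that, for $d\ge2$,
$$(H\circ P)(w\#^\omega)\text{ meets }G_d\iff w\text{ is }E(d)\text{-matched}.\tag{3}$$

If an output is in $G_d$, then by Lemma 3 every table written by $H$ is $d$-matched. So $t$ and all the lengths $|s_i|$ equal $E(d)$. In the block $\flat^rw'$, the dominoes checked by $H$ then form the pile of $w$ with residue $-r$ modulo $E(d)$, up to copies of $\flat$ at its ends. Every residue occurs because $t=E(d)$. By (M1) and (M3), $w$ is $E(d)$-matched.

Conversely, let $w$ be $E(d)$-matched. Choose $t=E(d)$ and $w'=w\flat^t$. Cut each block into as many factors of length $t$ as possible, leaving a remainder in $\flat^*$. All checks succeed by (M1) and (M3), and $H$ can write the $d$-matched string of $Y$ each time. This proves (3).

Every output of $H\circ P$ again has the form $y\#^\omega$ with $y\in D^*$. By induction, $(H\circ P)^j(w\#^\omega)$ therefore meets $G_d$ if and only if $w$ is $E^j(d)$-matched, where $E^j$ is the $j$-fold iterate of $E$.

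Let $T$ map $\triangleright\,z$ to $P(z)$, and act as $P\circ H$ on strings without $\triangleright$. The latter is a product construction, since $H$ writes at most one symbol per step. Put
$$\mathrm{Init}=\triangleright\,K_x\#^\omega,\qquad\mathrm{Bad}=H^{-1}(G_d).$$
These two sets are disjoint. For $j\ge1$, the set $T^j(\mathrm{Init})$ meets $\mathrm{Bad}$ if and only if $K_x$ contains an $E^j(d)$-matched string.

Write $\exp_0(p)=p$ and $\exp_{i+1}(p)=2^{\exp_i(p)}$. Suppose $M$ uses $\exp_{k-1}(p)$ cells, where $p\ge|x|$ is polynomial in $|x|$, and take $d=\lceil\log_2p\rceil+2$. Then $G_d$ has an NBA of polynomial size, and Lemma 1 gives one for $\mathrm{Bad}$ in polynomial time. Moreover, $E^k(d)\ge\exp_{k-1}(p)+2$. By (2), the instance is unsafe if and only if $M$ accepts $x$. ∎
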